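# A Log-Log Law for the Jumps of the Optimal Threshold of a Single One-Bit Gaussian Sensor in Quickest Change Detection, for Almost Every Geometric Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimal sensor threshold in Bayesian decentralized quickest change detection is studied as a function of the posterior probability of change. The change is a shift in a Gaussian mean, the sensors send one bit each using a common threshold, and the delay cost $c$ is small. The results require a Diophantine condition that holds for almost every geometric prior. For such priors, the threshold at logarithmic distance $t$ from the stopping boundary is shown to lie within $O(t^{-\alpha})$ of the Kullback–Leibler optimal value for some $\alpha>1$, apart from a boundary layer at small posteriors. For almost every prior, any $\alpha<3/2$ is allowed. For a single sensor, it is shown that all jumps of the threshold are upward and that, despite this summable rate of convergence, their sizes add up to $\Theta(\log\log(1/c))$. For several sensors, the same upper bound is proved away from the ends of the continuation region, and the lower bound is proved provided that the cost-to-go has a suitable corner there.**

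***Index Terms*—Bayes problem, Diophantine approximation, distributed detection, dynamic programming, quantization, quickest change.**

## I. INTRODUCTION

In decentralized change detection, sensors quantize their observations and a fusion center decides when to raise an alarm. Veeravalli [1] solved the Bayesian version of this problem when past messages are fed back to the sensors. The optimal quantizer thresholds are functions of the posterior probability of change. In the Gaussian example of [1, Fig. 3], the computed threshold drifts in favor of the change hypothesis and is repeatedly reset by jumps. Discontinuities had also been seen in sequential testing [2], and an explanation was left open in [1].

Later work has mostly concerned the performance of simpler rules. A constant quantizer that maximizes the Kullback–Leibler (KL) distance is first-order optimal for sensors that do not store their observations [3], [4]. An adaptive one-bit version for unknown parameters is studied in [5]. In sequential testing, constant quantizers can be suboptimal [6]. These results do not describe the exactly optimal threshold function.

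The closest structural result that we know is due to Smith, Sørensen, and Tian [7]. In a model of social learning, they show under a log-concavity condition that the optimal cutoff on an agent's own posterior increases with the public belief. Such monotonicity determines the direction of a jump, but not its size.

Here we ask how much the optimal threshold moves in total as the posterior crosses the continuation region. If the jumps were an effect of the stopping boundary alone, this total variation would stay bounded as the delay cost $c$ tends to zero. If they recurred with constant size, it would grow like $\log(1/c)$. For one Gaussian sensor and almost every geometric prior, we show that it is of order $\log\log(1/c)$, and that the jumps alone contribute this order.

The proof treats corners of the cost-to-go like shocks in a conservation law. A corner forces jumps of the threshold one step earlier, and these jumps create new corners. An analog of Oleinik's one-sided estimate [8], with an exact constant, shows that the total size of the corners decays no faster than the reciprocal of the distance to the boundary.

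The problem is formulated in Section II, and the results are stated in Section III. Section IV gives local optimality conditions. Upper bounds are proved in Section V and lower bounds in Section VI.

## II. PROBLEM FORMULATION

1) The change time $\Gamma$ is geometric with parameter $\rho\in(0,1)$. We put $\beta=1-\rho$ and $d=-\log\beta$.

2) There are $N$ sensors. Given $\Gamma$, all observations are independent. They have the $\mathcal N(0,1)$ density $f_0$ before the change and the $\mathcal N(\theta,1)$ density afterward, where $\theta>0$.

3) A sensor sends 1 if its observation exceeds $\lambda$, and 0 otherwise. The threshold is common to the sensors and may depend on all past messages. For $N=1$, this entails no loss among binary quantizers [1, Sec. III]. For $N=2$, it is the setting of [1, Fig. 3].

4) The thresholds and the stopping time $\tau$ minimize $\mathsf P\{\tau<\Gamma\}+c\,\mathsf E(\tau-\Gamma)^+$.

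5) The probabilities that exactly $i$ sensors send 1, before and after the change, are $P_i(\lambda)$ and $Q_i(\lambda)$. We put $L_i=Q_i/P_i$.

### A. The Bellman Equation

Let $p$ be the posterior probability of change. By [1, Sec. III], whose dynamic programming argument applies unchanged to a common threshold, the cost-to-go $J(p)$ is concave and it is optimal to stop when $p$ reaches a level $a$. We use the variables

$$w=-\log(1-p),\qquad b=-\log(1-a),\qquad t=b-w,\qquad u(w)=J(p)/c .$$

The next state is $y_i$ with probability $q_i$, where

$$q_i(w,\lambda)=(1-\beta e^{-w})Q_i+\beta e^{-w}P_i,\qquad y_i(w,\lambda)=w+d+\log(q_i/P_i).$$

Then $u(w)=e^{-w}/c$ for $w\ge b$, and

$$u(w)=1-e^{-w}+\min_\lambda\sum_i q_i\,u(y_i),\qquad 0\le w\le b. \tag{1}$$

Under any policy, the successive states satisfy

$$\mathsf E[e^{-w_{k+1}}\mid w_0,\dots,w_k]=\beta e^{-w_k}. \tag{2}$$

An *optimal threshold function* $\lambda(w)$ is any selection of minimizers in (1). A point $w>0$ is a *corner* if

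$$\sigma(w):=u'(w-)-u'(w+)>0.$$

Concavity of $J$ ensures that $\sigma\ge0$ everywhere.

### B. The KL-Optimal Threshold

Let $\Lambda_0(\lambda)$ and $\Lambda_1(\lambda)$ be the likelihood ratios of the two values of one bit, so that $L_i=\Lambda_1^i\Lambda_0^{N-i}$. If $h$ is the standard normal hazard rate, then

$$(\log\Lambda_0)'=h(\theta-\lambda)-h(-\lambda),\qquad (\log\Lambda_1)'=h(\lambda)-h(\lambda-\theta).$$

Since $0<h'<1$ [9],

$$0<(\log\Lambda_j)'<\theta,\qquad j=0,1. \tag{3}$$

The KL distance $D(\lambda)$ between the post- and pre-change laws of one bit tends to zero at $\pm\infty$, and

$$D'(\lambda)=-f_0(\lambda)\log\frac{\Lambda_1}{\Lambda_0}\left[e^{\theta\lambda-\theta^2/2}-\int_0^1\Lambda_1^{v}\Lambda_0^{1-v}\,dv\right].$$

By (3), the ratio of the two terms in brackets has a positive derivative. Hence $D$ has a unique maximizer $\lambda^*$, and $D''(\lambda^*)<0$. Define

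$$q_i^*=Q_i(\lambda^*),\qquad z_i=d+\log L_i(\lambda^*),\qquad \gamma_i^*=(\log L_i)'(\lambda^*),$$

$$I=\sum_i q_i^*z_i=d+ND(\lambda^*),\qquad \bar\gamma=\sum_i q_i^*\gamma_i^*,\qquad K=\frac I{\bar\gamma},\qquad \kappa=-\frac{ND''(\lambda^*)}I .$$

*Condition (D):* For some $\chi\in(0,1]$ and $c_0>0$, the number $\omega=z_0/(z_1-z_0)$ satisfies $|m\omega-k|\ge c_0m^{-1/\chi}$ for all integers $m\ge1$ and $k$.

This condition excludes only rational and Liouville values of $\omega$. For fixed $N$ and $\theta$, the number $\omega$ is a nonconstant affine function of $d$. Thus, for almost every $\rho$, Condition (D) holds with every $\chi<1$.

Throughout, $c$ is sufficiently small. The letter $C$ and the constants in $O(\cdot)$ may depend on $N,\theta,\rho$ and on the exponents in use, but not on $c$ or $w$.

## III. MAIN RESULTS

Put $\varepsilon(w)=t^{-1-\chi/4}+e^{-w/2}$. The constant $R$ is the bound on the step size given in Lemma 1. The following results hold for every optimal threshold function.

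*Theorem 1:* Let $N\ge1$ and assume (D).

i) For each $0\le\alpha<1+\chi/2$,
$$|\lambda(w)-\lambda^*|\le C(t^{-\alpha}+e^{-w}),\qquad 0\le w<b .$$

ii) There is a constant $t_0$ such that
$$\lambda(w)+\int_{t_0}^w\left(\frac K{b-x}+C\varepsilon(x)\right)dx$$
is nondecreasing on $\mathcal Z=[t_0,b-t_0]$. In particular, all jumps in $\mathcal Z$ are upward, and the total variation of $\lambda$ on $\mathcal Z$ is at most $2K\log\log(1/c)+C$.

We write $\Delta(w)=\lambda(w+)-\lambda(w-)$ for the jump at $w$.

*Theorem 2:* Let $N\ge1$, assume (D), and let the constant $t_0$ be sufficiently large. If $y\in\mathcal Z$ is a corner and $[w,w+3R]\subset[t_0,y]$, then

$$\sum_{x\in[w,w+3R]}\Delta(x)\ \ge\ \frac{(b-y)\,\sigma(y)}{C\,(b-w)} .$$

*Theorem 3:* Let $N=1$ and assume (D). Then $\lambda$ has bounded variation on $[0,b]$, all its jumps are upward, and

$$\frac1C\log\log\frac1c\ \le\ \sum_{0<w<b}\Delta(w)\ \le\ \operatorname{Var}_{[0,b]}\lambda\ \le\ 2K\log\log\frac1c+C .$$

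For each $0\le\alpha<1+\chi/2$, there are at least $C^{-1}(\log(1/c))^{\alpha}$ jumps.

## IV. LOCAL OPTIMALITY CONDITIONS

We remove the linear trend from $u$ by setting $\varphi(w)=u(w)-(b-w)/I$. Equation (1) becomes $\varphi(w)=\min_\lambda\Phi(w,\lambda)$, where

$$\Phi=\ell+\sum_i q_i\varphi(y_i),\qquad \ell(w,\lambda)=1-e^{-w}-\frac1I\sum_i q_i(y_i-w).$$

Bounds on $\varphi'$ refer to both one-sided derivatives. Upper bounds on $\varphi''$ are in the sense of distributions. The next lemma is proved in the Appendix.

*Lemma 1:* We have $b=\log(1/c)+O(1)$. The minimum in (1) is attained, and every minimizer satisfies $\sum_i q_iu(y_i)<u(w+d)$. All minimizers, and $\lambda^*$, lie in the interior of a compact interval $\mathcal K$ independent of $c$. There are constants $R\ge1$ and $\delta>0$ such that $|y_i-w|\le R$ and $y_i\ge\delta$ for $\lambda\in\mathcal K$. On $[\delta,b+R]$,

$$|\varphi|+|\varphi'|\le C,\qquad \varphi''\le C .$$

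The functions $q_i$, $y_i-w$, and $\ell$ are smooth in $(e^{-w},\lambda)\in[0,1]\times\mathcal K$. Up to $O(e^{-w})$, they and their derivatives therefore agree with

$$Q_i(\lambda),\qquad d+\log L_i(\lambda),\qquad \ell_\infty(\lambda)=N\,[D(\lambda^*)-D(\lambda)]/I,$$

respectively. Also, $q_i$ and $\gamma_i:=\partial_\lambda y_i$ lie in $[1/C,C]$. We use these facts without further mention.

Let $A(w)$ be the Lipschitz constant of $\varphi$ on $[w-R,w+R]\cap[\delta,\infty)$. At a point that is not a corner, define

$$M(w)=\max\left\{0,\ \limsup_{h\to0}\frac{2[\varphi(w+h)-\varphi(w)-h\varphi'(w)]}{h^2}\right\}.$$

*Lemma 2:* Let $\lambda$ be optimal at $w\in(0,b)$.

i) No $y_i(w,\lambda)$ is a corner. Moreover, $\partial_\lambda\Phi=0$, $\ \varphi'(w+)\le\partial_w\Phi\le\varphi'(w-)$, and
$$\partial_w\Phi=\sum_i q_i\varphi'(y_i)+O(e^{-w}). \tag{4}$$

ii) We have $|\lambda-\lambda^*|\le C(A(w)+e^{-w})$. If $w\ge R+\delta$, then
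$$\varphi(w)=\sum_i q_i^*\varphi(w+z_i)+O(A(w)^2+e^{-w}). \tag{5}$$

iii) Let $\operatorname{sd}(w)$ be the standard deviation of $\varphi'(y_i)$ under $(q_i)$. If $w$ is not a corner and $0\le\eta\le1$, then
$$M(w)\le\kappa\eta^2+\sum_i q_i(1-\eta\gamma_i)^2M(y_i)+C\big(\eta\operatorname{sd}(w)+\eta^2A(w)+e^{-w}\big). \tag{6}$$

*Proof:* Part i) is a standard envelope argument. If some $y_i$ were a corner, the left derivative of $\Phi(w,\cdot)$ would exceed its right derivative, which is impossible at a minimum. The inequalities hold because $\Phi(\cdot,\lambda)$ touches $\varphi$ from above at $w$. Differentiation gives (4).

Since $\sum_i\partial_\lambda q_i=0$, the function $\Phi(w,\cdot)-\ell_\infty$ has Lipschitz constant $O(A(w)+e^{-w})$ on $\mathcal K$. Also, $\ell_\infty(\lambda)\ge(\lambda-\lambda^*)^2/C$ there. Comparing $\lambda$ with $\lambda^*$ gives the first claim in ii), and then

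$$0\le\Phi(w,\lambda^*)-\varphi(w)\le C(A(w)+e^{-w})^2.$$

This implies (5).

For iii), expand the inequality $\varphi(w+h)\le\Phi(w+h,\lambda-\eta h)$. The first-order terms agree by i). With dots denoting derivatives in $h$ at zero, we obtain the upper bound

$$\ddot\ell+\sum_i\Big[\ddot q_i\varphi(y_i)+(2\dot q_i\dot y_i+q_i\ddot y_i)\varphi'(y_i)+q_i\dot y_i^2M(y_i)\Big]$$

for the limit superior that defines $M(w)$. Up to $O(e^{-w})$, we have $\dot y_i=1-\eta\gamma_i$, $\dot q_i=-\eta\partial_\lambda q_i$, $\ddot q_i=\eta^2\partial^2_\lambda q_i$, $\ddot y_i=O(\eta^2)$, and $\ddot\ell=\eta^2(\kappa+O(A(w)))$. The derivatives of the $q_i$ sum to zero, so

$$\sum_i\partial_\lambda^2q_i\,\varphi(y_i)=O(A(w)),\qquad \sum_i\partial_\lambda q_i\,\varphi'(y_i)=O(\operatorname{sd}(w)).$$

This proves (6). $\square$

Thus an optimal trajectory that starts away from a corner never meets one. Along it, $\varphi'(w_k)$ is a martingale up to increments of size $O(e^{-w_k})$.

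## V. CONVERGENCE AND SLOPE OF THE THRESHOLD

Call $\alpha\ge0$ *admissible* if $|\varphi'(w)|\le C(t^{-\alpha}+e^{-w})$ on $[\delta,b)$. By Lemma 1, zero is admissible, and so is every nonnegative number below an admissible one.

### A. A One-Sided Curvature Bound

The idea of the next lemma is to undo a small displacement of the state by spreading the correction over almost all of the $t/I$ remaining steps.

*Lemma 3:* If $\alpha\in[0,1]$ is admissible, then on $[\delta,b)$

$$\varphi''\le\frac{\kappa K}{\bar\gamma\,t}+C\big(t^{-1/2-3\alpha/4}+e^{-w/2}\big).$$

*Proof:* By Lemma 1, the singular part of $\varphi''$ is nonpositive, and the claim is immediate when $t$ or $w$ is bounded. It therefore suffices to bound $M(w)$ for large $t$ and $w$, where $w$ is not a corner.

Run the optimal trajectory from $w_0=w$, and put $n=\lfloor(t-2t^{3/4})/I\rfloor$. Let $T$ be the first $k$ such that $k=n$, or $w_k<w/2$, or $b-w_k<t^{3/4}$. The increments are bounded, and their conditional mean $d+\sum_i q_i\log(q_i/P_i)$ is at most $I$ by convexity of the KL distance. The maximal inequality applied to (2) and Azuma's inequality give

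$$\mathsf P\{T<n\}\le e^{-w/2}+e^{-\sqrt t/C}.$$

For $k<T$, we have $A(w_k)+e^{-w_k}\le A_*:=C(t^{-3\alpha/4}+e^{-w/2})$.

By (4), the martingale part of $\varphi'(w_k)$ at time $T$ equals $\varphi'(w_T)-\varphi'(w)+O(\sum_{k<T}e^{-w_k})$. By (2), the last sum has first and second moments $O(e^{-w})$. Hence

$$\mathsf E\sum_{k<T}\operatorname{sd}(w_k)^2\le CA_*^2. \tag{7}$$

Let $r_k=n-k+r$, where $r$ is a large constant. Let $\bar\gamma_k=\bar\gamma+O(A_*)$ be the value of $\sum_i q_i\gamma_i$ at step $k<T$, and put $\eta_k=1/(\bar\gamma_kr_k)$. Define $\xi_0=1$ and $\xi_{k+1}=\xi_k(1-\eta_k\gamma_i)$, where $i$ is the outcome at that step. Our choice of $r$ ensures that $\eta_k\le1$ and $0\le\xi_k\le1$.

The factor $1-\eta_k\gamma_i$ has conditional mean $r_{k+1}/r_k$ and differs from this mean by $O(1/r_k)$. For $j=2,4$, its conditional $j$th moment is thus at most $(r_{k+1}/r_k)^j(1+C/r_k^2)$. Consequently,

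$$\mathsf E[\xi_k^j;\,T\ge k]\le(r_k/r_0)^j(1+C/r_k),\qquad j=2,4. \tag{8}$$

Iterating (6) gives

$$M(w)\le C\,\mathsf E\xi_T^2+\mathsf E\sum_{k<T}\xi_k^2\big[(\kappa+CA_*)\eta_k^2+C\eta_k\operatorname{sd}(w_k)\big]+Ce^{-w}.$$

The first term is $O(n^{-2}+\mathsf P\{T<n\})$. By (8), the terms containing $\eta_k^2$ contribute at most

$$\left(\frac\kappa{\bar\gamma^2}+CA_*\right)\frac{n+C\log n}{n^2}.$$

By the Cauchy–Schwarz inequality, (7), and (8), the terms containing $\operatorname{sd}(w_k)$ contribute at most

$$C\Big(\sum_{k<n}r_k^2/r_0^4\Big)^{1/2}A_*\le Cn^{-1/2}A_* .$$

The lemma follows because $1/n=I/t+O(t^{-5/4})$ and $I=K\bar\gamma$. $\square$

### B. The Rate of Convergence

*Lemma 4:* Under (D), every $\alpha\in[0,1+\chi/2)$ is admissible.

*Proof:* To prove that an exponent is admissible, it suffices to consider $w\ge b/2$ and large $t$. Indeed, from a point $w<b/2$ that is not a corner, run the optimal trajectory until it first reaches $[b/2,\infty)$, at time $T$. By (2) and (4), $T$ is finite and $\varphi'(w)=\mathsf E\varphi'(w_T)+O(e^{-w})$. For $w\ge b/2$, the exponential error terms are smaller than any power of $1/t$.

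We use the following consequence of Taylor's inequality. If $\varphi$ has oscillation at most $\Omega$ on $[w-h,w+h]$, and $\varphi''\le\bar M$ there with $\bar M\ge0$, then

$$|\varphi'(w)|\le\Omega/h+\bar Mh/2. \tag{9}$$

Lemma 3 with $\alpha=0$, together with (9) for $h=t^{1/4}$, shows that $1/4$ is admissible.

Now let $\alpha\in[1/4,1+\chi/2)$ be admissible. Put $\nu=\alpha/(1+\chi/2)<\min\{1,\alpha\}$, fix $\zeta\in(0,\nu/2)$, and let

$$n=\lceil t^\nu\rceil,\qquad m=\lceil t^{\nu/2-\zeta}\rceil,\qquad w'=w+4Rn .$$

Let $\Omega(w)$ be the oscillation of $\varphi$ on $[w-R,w+R]$. We claim that

$$\Omega(w)\le C\big(t^{-\alpha}m^{-\chi}+nt^{-2\alpha}+mn^{-1/2}\,\Omega(w')\big). \tag{10}$$

Take $x,x'\in[w-R,w+R]$. Dirichlet's theorem gives a reduced fraction $k'/j'$ with $1\le j'\le m$ and $|j'\omega-k'|<1/m$. Condition (D) forces $j'\ge m^\chi/C$, and the points $j\omega$, $0\le j<j'$, are $2/j'$-dense modulo one. Hence there are integers $0\le j<m$ and $|k|\le Cm$ such that

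$$x''=x+jz_0+k(z_1-z_0)$$

lies within $Cm^{-\chi}$ of $x'$. In particular, $|\varphi(x'')-\varphi(x')|\le Ct^{-\alpha}m^{-\chi}$.

From each of $x$ and $x''$, run a random walk whose steps equal $z_i$ with probability $q_i^*$. Stop it on leaving $(b/3,w')$. Since the drift is positive, the mean duration is $O(n)$, and the probability of exiting below is at most $Ce^{-b/C}$. By (5), the value of $\varphi$ at the starting point differs from its mean at the exit point by $O(nt^{-2\alpha})$.

Compare the first walk after $n$ steps with the second after $n-j$ steps. For large $t$, neither has exited. Both positions have the form $x+nz_0+(z_1-z_0)Y$. In the first case, $Y$ is binomial with $Nn$ trials. In the second, it is $k$ plus a binomial with $N(n-j)$ trials and the same success probability.

Shifting a binomial law by one changes it in total variation by its largest atom. The two positions can therefore be coupled to agree except with probability $Cm/\sqrt n$. When they agree, we use the same subsequent steps. All upper exit points lie in $[w',w'+R]$, so (10) follows.

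Since $\alpha+\chi\nu/2=2\alpha-\nu$, inequality (10) gives

$$\Omega(w)\le Ct^{\nu-2\alpha+\zeta}+Ct^{-\zeta}\,\Omega(w').$$

Here $b-w'\ge t/2$, and $\Omega$ is bounded. A bounded number of iterations therefore yields $\Omega(w)\le Ct^{\nu-2\alpha+\zeta}$.

Lemma 3 gives $\varphi''\le Ct^{-\mu}$, where $\mu=\min\{1,\frac12+\frac34\alpha\}>\nu$. Optimizing (9) over $0<h\le1$ and taking $\zeta$ small, we find that every nonnegative exponent below

$$\alpha+\min\{\alpha-\nu,\ (\mu-\nu)/2\}$$

is admissible. The increment is a positive continuous function of $\alpha$ on $[1/4,1+\chi/2)$. Hence the supremum of the admissible exponents cannot lie in that interval. $\square$

### C. Proof of Theorem 1

Part i) follows from Lemmas 2 and 4, with Lemma 1 covering bounded $t$ or $w$. For large $t$ and $w$, we now have

$$|\varphi'|+|\lambda(w)-\lambda^*|\le C\varepsilon,\qquad \varphi''\le\bar M:=\frac{\kappa K}{\bar\gamma\,t}+C\varepsilon. \tag{11}$$

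Over bounded distances, $\varepsilon$ changes by a bounded factor and $1/t$ changes by $O(\varepsilon)$.

For part ii), we use a submodularity argument of the kind in [10]. Let $w<w'\le w+1$ lie in $\mathcal Z$, and put $\eta=K/t+C_1\varepsilon(w)$. We claim that

$$\lambda(w')\ge\lambda(w)-\eta(w'-w). \tag{12}$$

Otherwise, $v_1:=\lambda(w')+\eta(w'-w)<v_2:=\lambda(w)$. Consider

$$F(x,v)=\Phi\big(x,\,v-\eta(x-w)\big)\qquad\text{on }[w,w']\times[v_1,v_2].$$

The thresholds that occur here lie between $\lambda(w')$ and $\lambda(w)$, so they equal $\lambda^*+O(\varepsilon)$. For small $\eta$, the coefficients of $\varphi''$ below are positive, and (11) gives

$$\partial_x\partial_vF=\sum_i q_i\gamma_i(\partial_wy_i-\eta\gamma_i)\varphi''(y_i)-\kappa\eta+O(\varepsilon)\le\kappa(K/t-\eta)+C\varepsilon .$$

This calculation is justified by mollifying $\varphi$. Choose $C_1$ so that the right side is negative, and then choose $t_0$ so that $\eta$ is small. Integration over the rectangle gives

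$$F(w',v_2)-F(w',v_1)<F(w,v_2)-F(w,v_1)\le0,$$

which contradicts the optimality of $\lambda(w')$.

Summing (12) over fine partitions proves the asserted monotonicity. The bound on the variation follows because $\lambda$ is bounded, $\int_{\mathcal Z}\varepsilon\le C$, and $\log b=\log\log(1/c)+o(1)$. $\square$

## VI. PERSISTENCE OF THE JUMPS

### A. Proof of Theorem 2

Increase $t_0$ so that (11) and (12) hold within distance $2R$ of $\mathcal Z$. There, each function $y_i(w,\lambda(w))$ is strictly increasing. By continuity of $\Phi$, both limits $\lambda(w\pm)$ are optimal at $w$. Write $y_i^\pm=y_i(w,\lambda(w\pm))$.

By Lemma 2, these increasing functions must jump over every corner. Thus, for each corner $y\in\mathcal Z$ and each $i$, there is a unique point $w=g_i(y)$ with $y_i^-<y<y_i^+$. By (11),

$$g_i(y)=y-z_i+O(\varepsilon). \tag{13}$$

*1) One Step of Propagation:* Fix a jump point $w$. Let $S_i$ be the sum of $\sigma$ over $(y_i^-,y_i^+)$, and put

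$$B_i=\varphi'(y_i^-)-\varphi'(y_i^+),\qquad \tilde B_i=B_i+\bar M(y_i^+-y_i^-).$$

Then $\tilde B_i\ge S_i\ge0$ by (11), and $y_i^+-y_i^-=(\gamma_i^*+O(\varepsilon))\Delta$.

The first-order condition

$$\partial_\lambda\ell+\sum_i\partial_\lambda q_i\,\varphi(y_i)+\sum_i q_i\gamma_i\varphi'(y_i)=0$$

holds at both $\lambda(w-)$ and $\lambda(w+)$. Subtracting, with coefficients evaluated at $\lambda(w-)$, gives

$$\kappa\Delta=\sum_i q_i\gamma_iB_i+O(\varepsilon\Delta).$$

It follows that

$$\frac1C\sum_i\tilde B_i\le\Delta\le\frac{1+C\varepsilon}\kappa\sum_i q_i^*\gamma_i^*\tilde B_i. \tag{14}$$

Lemma 2 also gives

$$\begin{aligned}
\sigma(w)&\ge\partial_w\Phi(w,\lambda(w-))-\partial_w\Phi(w,\lambda(w+))\\
&=\sum_i q_i\,\partial_wy_i\,B_i+O(\varepsilon\Delta)\\
&\ge(1-C\varepsilon)\sum_i q_i^*\tilde B_i-(\kappa K/t+C\varepsilon)\Delta .
\end{aligned}$$

Substituting (14), we obtain for large $t_0$

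$$\sigma(w)\ge\sum_i q_i^*\left(1-\frac{K\gamma_i^*}t-C\varepsilon\right)S_i. \tag{15}$$

In particular, every $g_i(y)$ is a corner.

*2) A Nearly Conserved Weight:* Put $\psi(w)=(b-w)\sigma(w)$. By (13) and (15),

$$\psi(w)\ge\sum_{(x,i):\,g_i(x)=w}\psi(x)\,\Pi_i(x),\qquad \Pi_i(x)=q_i^*\left(1+\frac{z_i-K\gamma_i^*}{b-x}-C_2\varepsilon(x)\right), \tag{16}$$

where $x$ ranges over the corners in $\mathcal Z$. Because $I=K\bar\gamma$, the terms of order $1/(b-x)$ cancel on summation:

$$\sum_i\Pi_i(x)=1-C_2\varepsilon(x).$$

This is the step that requires the exact constant in Lemma 3.

*3) Iteration:* Consider the Markov chain on corners that moves from $x$ to $g_i(x)$ with probability $\Pi_i(x)$ and is killed with probability $C_2\varepsilon(x)$. Start it at $y$, and stop it on leaving $\mathcal Z$.

Without the killing, its steps are bounded by $R$ and have conditional mean at most $-I/2$. With probability at least $q_N^*/2$, a step is at most $-z_N/2<0$. Take a fixed number of such steps and then apply an exponential supermartingale bound. This shows that the chain stays strictly below $y$ after time zero with probability at least $c_1>0$, independently of large $t_0$.

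The negative drift also bounds the expected number of visits to each unit interval. The probability of killing is therefore at most $C(t_0^{-\chi/4}+e^{-t_0/2})$, which we make smaller than $c_1/2$.

Iteration of (16) shows that, for $x\ne y$, the ratio $\psi(x)/\psi(y)$ is at least the expected number of visits to $x$ before the chain is killed or returns to $y$. A surviving path that stays below $y$ meets every closed interval of length $R$ in $[t_0,y]$. Hence the sum of $\psi$ over any such interval is at least $c_1\psi(y)/2$.

Apply this to $[w+R,w+2R]$. The map $g_N$ sends the corners in this interval to jump points in $[w,w+3R]$, and $\Delta\ge S_N/C$ by (14). The theorem follows. $\square$

### B. The Single-Sensor Case

To use Theorem 2, we must carry the corner at $b$ into $\mathcal Z$. Part i) of the next lemma is the counterpart for change detection of the monotonicity theorem of [7], and its proof uses the interval dominance argument of Quah and Strulovici [11]. Part ii) makes that argument quantitative.

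Let $s(w)=e^w/\beta-1$ be the odds of a change just before the next observation.

*Lemma 5:* Let $N=1$.

i) The function $\theta\lambda(w)+\log s(w)$ is nondecreasing on $[0,b]$.

ii) We have $\sigma(b)\ge1$. For each corner $y\in[2R,b]$, there is a corner $w\in[y-R,y-d]$ with $\sigma(w)\ge\sigma(y)/C$.

*Proof:* In terms of the odds $\pi=e^w-1$, let $V(\pi)=(1+\pi)J(\pi/(1+\pi))$. This function is concave and takes values in $[0,1]$, so it is nondecreasing. It equals 1 in the stopping region. In the continuation region,

$$V(\pi)=c\pi+\beta H\!\left(\frac{\pi+\rho}\beta\right),\qquad H(s)=\min_\lambda\sum_i P_iV(sL_i).$$

The drop of $V'$ at $\pi$ is $c\,\sigma(w)$. Since $H$ is nondecreasing, $V'\ge c$ in the continuation region. This proves $\sigma(b)\ge1$.

Introduce the coordinates $x=\log s$ and $v=x+\theta\lambda-\theta^2/2$, and put

$$\pi_i=e^xL_i(\lambda),\qquad F(x,v)=\sum_i P_iV(\pi_i).$$

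We have $\pi_0<e^v<\pi_1$. By (3), both $\pi_i$ are strictly increasing in $x$ and in $v$.

Let $\mathcal T(\pi,k)=V(\pi)+V'(\pi)(k-\pi)$ be the tangent at $\pi$. Differentiation gives, for almost every $v$,

$$\partial_vF=f(x,v)\,\Psi(x,v),\qquad \Psi=\mathcal T(\pi_0,e^v)-\mathcal T(\pi_1,e^v),$$

where $f(x,v)=\theta^{-1}f_0\big((v-x)/\theta+\theta/2\big)$. By concavity, $\mathcal T(\pi,k)$ is nonincreasing in $\pi$ for $\pi<k$ and nondecreasing for $\pi>k$. Hence $\Psi$ is nonincreasing in $x$.

Let $v_2$ be optimal at $x$, let $v_1<v_2$, and let $x'>x$. The ratio $r(v)=f(x',v)/f(x,v)$ has a positive derivative, and $G(v)=F(x,v)-F(x,v_2)$ is nonnegative. Integration by parts gives

$$\begin{aligned}
F(x',v_1)-F(x',v_2)={}&r(v_1)G(v_1)+\int_{v_1}^{v_2}r'G\,dv\\
&+\int_{v_1}^{v_2}f(x',v)\,[\Psi(x,v)-\Psi(x',v)]\,dv .
\end{aligned} \tag{17}$$

All three terms are nonnegative.

Suppose that $v_1$ is optimal at $x'$. Then all three terms vanish, so $G=0$ and $\Psi(x,v)=\Psi(x',v)=0$ almost everywhere on $[v_1,v_2]$. Equality of the two values of $\Psi$ makes $V$ affine between $\pi_i(x,v)$ and $\pi_i(x',v)$, for $i=0,1$. Each of the two tangents is therefore independent of $v\in(v_1,v_2)$. Since $\Psi=0$, the tangents agree on an interval and so coincide. Then $F(x,v)=V(e^x)$ at an optimal $v$, contrary to the strict inequality in Lemma 1. This proves i).

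By i), $y_1(w,\lambda(w))$ is increasing, and it lies between $w+d$ and $w+R$. By Lemma 2, it jumps strictly over the corner $y$ at some $w\in[y-R,y-d]$. Let $x=\log s(w)$, and let $v_1<v_2$ correspond to the two optimal thresholds $\lambda(w\mp)$. Put $\pi^*=e^y-1$.

For small $h>0$, the set of $v\in[v_1,v_2]$ with $\pi_1(x,v)<\pi^*<\pi_1(x+h,v)$ has length at least $h/C$, by (3) and the compactness of $\mathcal K$. On this set,

$$\Psi(x,v)-\Psi(x+h,v)\ge c\,\sigma(y)(\pi^*-e^v)\ge c\,\sigma(y)e^x/C .$$

Thus (17) gives

$$H(e^{x+h})\le F(x+h,v_2)\le F(x+h,v_1)-c\,\sigma(y)e^xh/C .$$

The function $F(\cdot,v_1)$ is differentiable at $x$ by Lemma 2, and it touches $x\mapsto H(e^x)$ from above there. Consequently, $H'$ drops by at least $c\,\sigma(y)/C$ at $s(w)$. Since $V'=c+H'$, we obtain $\sigma(w)\ge\sigma(y)/C$. $\square$

*Proof of Theorem 3:* By Lemma 5 i), all jumps are upward. Since $\lambda$ is bounded, the same lemma bounds its variation on $[0,t_0]$ and $[b-t_0,b]$ by a constant. Theorem 1 ii) now gives the upper bound.

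Start at $b$ and apply Lemma 5 ii) at most $\lceil t_0/d\rceil$ times. We obtain a corner $y$ with $t_0\le b-y\le t_0+R$ and $\sigma(y)\ge1/C$. By Theorem 2, the jumps in each interval $[w,w+3R]\subset[t_0,y]$ add up to at least $1/(C(b-w))$. Summing over disjoint intervals gives at least $C^{-1}\log b$, which is the lower bound.

Finally, the jumps in $[b/4,b/2]$ add up to at least $1/C$, while each is at most $Cb^{-\alpha}$ by Theorem 1 i). There are therefore at least $b^\alpha/C$ of them. $\square$

*Remark 1:* The proof that $\sigma(b)\ge1$ is valid for every $N$. The function $y_N(w,\lambda(w))$ takes values on both sides of $b$ but, by Lemma 2, never equals $b$. Hence, for small $c$, every optimal common threshold function is discontinuous, for all $N$ and all $\rho$.

## VII. CONCLUSION

For Gaussian sensors sharing a one-bit threshold, and under Condition (D), the optimal threshold approaches the KL-optimal constant at a summable rate away from the ends of the continuation region. There it can decrease only slowly and can jump only upward. This matches the pattern reported in [1]. For one sensor, the jumps nevertheless add up to order $\log\log(1/c)$, so no piecewise continuous model with a fixed number of pieces can represent the optimal threshold exactly as $c\to0$.

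Several questions remain. For $N\ge2$, the same lower bound follows from Theorem 2 if $\mathcal Z$ contains a corner whose size is bounded below and whose distance from $b$ is bounded above, uniformly in $c$. We have not proved that such a corner exists. We have also not determined whether the constant $2K$ and the exponent $3/2$ are sharp, or what happens when $\omega$ is rational or Liouville.

## APPENDIX

*Proof of Lemma 1:* Let $b_0=\log(1/c)$. By (2),

$$u(w)=\inf\mathsf E\Big[e^{b_0-w_\tau}+\sum_{k<\tau}(1-e^{-w_k})\Big]=\inf\mathsf E\big[e^{b_0-w_\tau}+\tau\big]+O(1).$$

By convexity, $\sum_i q_i\log(q_i/P_i)\le ND(\lambda)$, so every increment of $w_k$ has conditional mean at most $I$. Thus $\mathsf Ew_\tau\le w+I\,\mathsf E\tau$ whenever $\mathsf E\tau<\infty$. Minimizing $e^{b_0-v}+(v-w)/I$ over $v$ gives $u(w)\ge(b_0-w)/I-C$.

With the constant threshold $\lambda^*$, the increments are bounded and have mean at least $I-Ce^{-w_k}$. Stopping at the first passage above $b_0$ and using (2) gives the matching upper bound. Hence

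$$u(w)=(b_0-w)^+/I+O(1),\qquad w\ge0. \tag{A1}$$

Since $u(b)=e^{b_0-b}$, (A1) gives $b\ge b_0-C$. Equation (1) at $b$ gives $1-a\ge ca$, so $b\le b_0+C$.

The function $u$ is concave in $e^{-w}$, which means that $u''+u'\le0$. Concavity and (A1) bound $|u'|$ on $[\delta,\infty)$ for each fixed $\delta>0$. It follows that $u''\le C$ there.

Next consider the gain from the messages,

$$W(\lambda)=u(w+d)-\sum_i q_iu(y_i)\ge0 .$$

The preceding bounds give $|u(y)-u(w+d)|\le C|y-w-d|$ for all $y\ge0$. By Pinsker's inequality for the absolute log-likelihood ratio,

$$W(\lambda)\le C\sum_i q_i\left|\log\frac{q_i}{P_i}\right|\le C\big(D(\lambda)+\sqrt{D(\lambda)}\big).$$

Thus $W(\lambda)\to0$ as $|\lambda|\to\infty$, uniformly in $c$ and $w$.

We claim that $\sup_\lambda W(\lambda)\ge1/C$ for $w\in[0,b]$. Otherwise, the supremum tends to zero along a sequence of pairs $(c,w)$ with $c\to0$. The functions

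$$U(r)=u(w+d-\log r)-u(w+d),\qquad 0<r\le e^{w+d},$$

are concave and, by (A1), locally uniformly bounded. Along a subsequence, $e^{w+d}\to\bar r\in(1,\infty]$, and these functions converge locally uniformly on $(0,\bar r)$ to a concave limit $U_\infty$.

Put $r_i=P_i/q_i$. Then $W=-\sum_i q_iU(r_i)$ and $\sum_i q_ir_i=1$. Equality in Jensen's inequality makes $U_\infty$ affine on the limiting interval $[r_N,r_0]$, for every $\lambda$. These intervals contain 1 in their interiors and cover $(0,\bar r)$. Hence $U_\infty$ is affine.

Pass to a further subsequence along which $b_0-w$ either tends to infinity or stays bounded. In the first case, (A1) gives $U_\infty(r)=I^{-1}\log r+O(1)$ as $r\to0$. In the second case, $\bar r=\infty$ and the same relation holds as $r\to\infty$. Neither is possible for an affine function, which proves the claim.

Minimizers therefore exist, have strictly positive gain, and lie in a fixed compact interval. The constants $R$ and $\delta$ are obtained from $y_i-w=d+\log(q_i/P_i)$ and $y_i\ge\log(1+\rho L_i/\beta)$. The bounds on $\varphi$ follow from those on $u$. $\square$
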